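# How Much is Brain Data Worth When the Test Distribution is Unknown?

Claude

*Autonomous unpublished manuscript*

## Abstract

If we do not know where a model will be deployed, how many task labels can neural recordings replace? In the linear Gaussian model of Lewis, Wang, Schwab and Pitkow, brain regularization can be worth many labels under an isotropic test distribution and have negative value under an adversarial one. We determine how much value can be protected against test shift, over all estimators, when the number of labels is proportional to the input dimension. If an estimator must never be worse than least squares, its best isotropic value is the input dimension times the fraction of labels that ordinary brain regularization saves. This is attained without knowing the task-brain alignment. We also find the exact value that can be guaranteed under all test distributions at once. It is strictly smaller, but more than half as large. When labels are plentiful and misalignment dominates recording error, the ratio tends to $2(\sqrt2-1)\approx0.83$.

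## 1 Introduction

Robustness is a common reason for training models on neural recordings [2]. Lewis et al. [1] made such benefits quantitative by defining the *value* of brain data: the number of extra labels that least squares would need to match a brain-regularized model. They computed this value for a two-stage estimator, the Brain Encoding Foundation Student (BEFS), and found that it depends on the test distribution. Inputs concentrated on the task feature that the recordings miss can make it negative.

A practitioner usually knows neither the missed feature nor the deployment distribution. This raises two questions. How much is brain data worth if it must never hurt? And how much value can be promised for every test distribution? Retuning one estimator cannot settle either question, since another use of the recordings might do better.

We answer both with matching upper and lower bounds. Shrinking toward brain features helps in two ways. It trades variance for bias, and it reduces the noise that estimating one coefficient adds to the others. To leading order, only the second benefit survives an unknown shift. It is worth less than one label per dimension that the brain ignores, however good the recordings are.

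## 2 Related Work

**Brain Distillation.** Neural regularizers have produced modest empirical gains [2, 3]. The closest theory is [1], whose model and definition of value we use. It analyzes one estimator at fixed dimension and gives no bounds over all estimators.

**Shrinkage and Dominance.** Borrowing from a biased source has been studied for a specified loss [4, 5]. Improvement under every test distribution means dominance of the whole error matrix. With a fixed design, ridge achieves this on bounded parameter sets [6], and James–Stein estimation does not achieve it [7]. Random designs allow more. The Gauss–Markov theorem can fail [10], and shrinking nuisance coefficients improves the estimate of a prespecified target, as shown by Brown [8] and Spiess [9]. Our Lemma 4 is their argument.

**Debiasing.** In proportional dimensions, the variance of a debiased estimator in most directions is the test error of the original estimator divided by the sample size. See Bellec and Zhang [11] and the work reviewed there. This known relation underlies equation (4) below. They also identify extra variance in exceptional directions. We show that this extra variance can be kept from ever causing harm, and we find the optimal worst-direction error over all estimators. Adaptive minimax ridge regression is due to Dicker [12]. Mean-zero corrections are classical, and were used to estimate signal strength in [13].

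## 3 Problem Setup

**Generative Model.** As in [1],
$$x\sim N(0,I_d),\qquad r=H^\top(A^\top x+\eta_\ell)+\eta_r,\qquad y=\beta^\top x+\eta_y .$$
Here $A\in\mathbb R^{d\times k}$ is orthonormal and $H\in\mathbb R^{k\times d_r}$ has rank $k\ge1$. The noises are independent centered Gaussians with covariances $\Sigma_\ell$, $\sigma_r^2I$ and $\sigma^2$, and $\sigma>0$ is known. We observe $n_B$ pairs $(x,r)$ and, independently, $n$ pairs $(x,y)$. Put
$$p=d-k,\qquad b=(I-P_A)\beta,\qquad \delta=\beta^\top A\big(\Sigma_\ell+\sigma_r^2(HH^\top)^{-1}\big)A^\top\beta .$$
Thus $\|b\|$ is the misalignment, and $\delta$ is the leading term of the recording difficulty in [1].

**Scaling Regime.** Let $d\to\infty$, with $k/d$ converging in $[0,1)$, with $(n-k)/p\to a\in(1,\infty)$, and with $n_B/d\to\infty$. Fix $m,\nu>0$ and $C_0\ge2$, and assume $d_r\le C_0d$. The class $\Theta$ consists of the instances with
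$$\|b\|\le m,\qquad p\delta/n_B\le\nu,\qquad \|\Sigma_\ell\|\le C_0,$$
and with $\sigma_r$ and the singular values of $H$ in $[1/C_0,C_0]$. Write
$$\gamma=m^2+\nu,\qquad t_*=\gamma/\sigma^2,\qquad \mu_*=m^2/\sigma^2 .$$
Asymptotically, $\gamma$ is the largest squared distance from the task to the *learned* brain subspace (Lemma 3). The brain-aligned part of $\beta$, which BEFS leaves unpenalized, may be large in this class.

**Evaluation Setup.** Let $M=\mathbb E(\hat\beta-\beta)(\hat\beta-\beta)^\top$, averaged over both datasets. The excess error under test covariance $\Sigma\ne0$ is $\operatorname{Tr}(\Sigma M)$. Least squares has $M=\sigma^2I/(n-d-1)$, so the value defined in [1] is
$$v_\Sigma=\frac{\sigma^2\operatorname{Tr}\Sigma}{\operatorname{Tr}(\Sigma M)}-(n-d-1).\tag{1}$$

**Harmless and Guaranteed Value.** An estimator is *harmless* if $v_\Sigma\ge0$ for every $\Sigma$ and every instance, including those outside $\Theta$. Define
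$$v_H=\sup_{\hat\beta\text{ harmless}}\ \inf_\Theta\ v_I,\qquad\qquad v_G=\sup_{\hat\beta}\ \inf_\Theta\ \inf_\Sigma\ v_\Sigma .$$
Estimators may be arbitrary functions of both datasets.

## 4 Results

**Overview.** The results are expressed through the root $\phi(t)\in(0,1]$ of
$$t\phi(\phi+a-1)=1-\phi.\tag{2}$$
This is the fraction of the $p$ penalized degrees of freedom that tuned BEFS removes.

**Brain regularization has a costly worst case.** With the regularization schedule of [1], the error of BEFS along the missed feature stays of order one, while that of least squares is of order $1/d$. Its value in this direction is $-(n-d)+O(1)$ (Appendix, Theorem 2).

**Harmless value is dimension times savings.** We show (Theorem 1) that
$$v_H=p\,\phi(t_*)+o(d).\tag{3}$$
The estimator attaining (3) needs neither $m$ nor $\nu$, and it is exactly harmless for all large $d$. Allowing the worst-direction error to be $o(d)$ times that of least squares adds nothing to (3).

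If $v^{\rm BEFS}$ is the isotropic value of BEFS at the extreme instances of $\Theta$, then (Theorem 2)
$$v_H=d\cdot\frac{v^{\rm BEFS}}{n+v^{\rm BEFS}}+o(d).\tag{4}$$
The fraction in (4) is the "savings" defined in [1].

The same estimator earns the value (3) on the brain-sensitive subspace too. The zero value found there in [1] corresponds to $a\to\infty$, where $\phi\to0$.

**How much value can be guaranteed?** Put $G(t)=\phi(t)(\phi(t)+a-1)$ and $J=(G(t-\mu)-G(t))/\mu$, with $J=-G'(t)$ at $\mu=0$. For $0\le\mu\le t$ define
$$\Psi(t,\mu)=\left[G(t-\mu)-\frac{2\mu J^2}{2J+G'(t)}\right]^{-1}-t-\mu .\tag{5}$$
Then (Theorem 3)
$$v_G=\frac pR-(n-d)+o(d),\qquad R=\max_{0\le\mu\le\mu_*}\Psi(t_*,\mu).\tag{6}$$
The two values satisfy
$$\frac{\gamma}{\gamma+m^2}\le\lim_{d\to\infty}\frac{v_G}{v_H}<1 .\tag{7}$$
When labels are plentiful, the ratio simplifies:
$$\lim_{a\to\infty}\lim_{d\to\infty}\frac{v_G}{v_H}=1-\frac{\chi(1-2\chi)}{1-\chi},\qquad \chi=\min\Big\{\frac{m^2}{\gamma},\,1-\frac1{\sqrt2}\Big\}.\tag{8}$$
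This equals $2(\sqrt2-1)$ once misalignment makes up at least about 29.3% of $\gamma$. Unlike $v_H$, the guaranteed value distinguishes misalignment from recording error. A fixed test distribution can target the missed feature, but not the random error of the encoding model.

For illustration, take $d=4096$, $k=410$, $n=10^4$, $\sigma=0.1$, $m=0.05$ and $\nu=0.001$. The formulas give $v^{\rm BEFS}\approx10{,}500$, $v_H\approx2{,}100$ and $v_G\approx1{,}700$. The worst-case value of BEFS is about $-5{,}900$.

## 5 Methods

**Shared Structure.** Both of our estimators start from the rank-$k$ least squares encoding model $\hat A$ of [1]. In orthonormal coordinates adapted to $\operatorname{col}\hat A$, write the task design as $[X_1,X_2]$ and put $\theta=(I-P_{\hat A})\beta$. Projecting $(X_2,y)$ onto an orthonormal basis of $\operatorname{col}(X_1)^\perp$ gives $n-k$ samples $(\tilde X,\tilde y)$ of a regression with coefficient $\theta$. From these we form two estimates $\tilde\theta,\hat\theta$, and output
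$$\hat\beta=\big((X_1^\top X_1)^{-1}X_1^\top(y-X_2\tilde\theta),\ \hat\theta\big).\tag{9}$$
Least squares and BEFS both have this form, with $\tilde\theta=\hat\theta$.

Let $\omega_1,\dots,\omega_p$ be the eigenvalues of $p(\tilde X^\top\tilde X)^{-1}$. Express vectors in its eigenbasis and multiply coefficients by $\sqrt p/\sigma$. Then $\theta$ becomes $\vartheta$, and its least squares estimate becomes
$$Y=\vartheta+\omega^{1/2}Z,\qquad Z\sim N(0,I_p),\qquad \|\vartheta\|^2=pt,\qquad t=\|\theta\|^2/\sigma^2 .$$
Products of vectors are coordinatewise, a bar denotes a coordinate average, and $g_t=1/(t+\omega)$.

Call the spectrum *regular* if all $1/\omega_j$ lie in $[(\sqrt a-1)^2/2,\ 2(\sqrt a+1)^2]$ and their empirical variance is at least $a/2$. On an irregular spectrum, each estimate below is replaced by $Y$.

**Harmless Student (HS).** Set $\hat t=(\|Y\|^2/p-\bar\omega)_+$ and $\hat g=g_{\hat t}$. Use
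$$\tilde\vartheta=\hat t\hat gY,\qquad \hat\vartheta=Y+(1-p^{-1/4})\big(\hat g/\overline{\hat g}-1\big)Y .$$
Up to slight damping, this is self-tuned BEFS with its penalized component rescaled to undo the average shrinkage.

**Calibrated Student (CS).** Keep $\tilde\theta$ from HS. To form $\hat\theta$:

1. Set aside $\lceil\sqrt d\rceil$ rows of $(\tilde X,\tilde y)$. Let $\hat t$ be their average of $\tilde y_i^2/\sigma^2-1$, clipped to $[0,t_*]$. Compute $Y$, $\omega$ and $\hat g=g_{\hat t}$ from the remaining rows.
2. Let $\hat\mu$ be the smallest maximizer of $\Psi(\hat t,\cdot)$ on $[0,\min(\hat t,\mu_*)]$. Take the weights $f_j=f_{\hat t,\hat\mu}(\omega_j)$ of Lemma 1, shifted so that $\bar f=1$.
3. With $\kappa=\hat g\big(f-\hat g\,\overline{f\hat g}/\overline{\hat g^2}\big)$, use
$$\hat\vartheta=fY-\overline{\kappa(Y^2-\omega)}\;Y .\tag{10}$$

**Interpretation.** Weights with mean one remove the bias but leave extra variance along $\theta$. The scalar correction in (10) has mean zero and size $p^{-1/2}$. It matters only along $\theta$, where $Y$ has size $\sqrt p$, and there it cancels part of the error.

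**Lower bound sketch.** We place a Gaussian prior of uncertain scale on the missed feature. Any estimator then defines weights $f$ through its correlation with $Y$. Posterior variance and uncertainty about the scale force its errors to be at least those of (10) with these weights.

## 6 Discussion

Brain data has positive value even when the test distribution is unknown. On $\Theta$, that value is capped by the number of dimensions the brain ignores. Isotropic gains beyond (3), of order $d$ labels, require a worst-direction error of order $d$ times that of least squares.

The guarantees average over isotropic Gaussian training inputs and assume known label noise. Optimality is in the worst case over $\Theta$, so further prior knowledge about the brain-aligned coefficients could increase the value. We do not treat $n\le d$, or $n_B$ proportional to $d$.

# Appendix: Proofs

## A.1 Notation

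Matrix norms are operator norms, and $\|\cdot\|_{L^s}$ is a moment norm. Angle brackets average over $\omega$, where $1/\omega$ has the Marchenko–Pastur law on $[(\sqrt a-1)^2,(\sqrt a+1)^2]$, with mean and variance $a$.

The empirical law of the $1/\omega_j$ converges to this law, and its extreme points converge to the endpoints [15]. The Stieltjes transform equation gives
$$\langle\omega g_t\rangle=\phi(t),\qquad\langle g_t\rangle=G(t),\qquad\langle\omega\rangle=1/(a-1).$$
Since $\mathbb E\bar\omega=p/(n-d-1)\to\langle\omega\rangle$, irregular spectra contribute $o(1)$ to $\mathbb E\bar\omega$. By (2),
$$q(t):=1/G(t)-t=\frac1{a-1+\phi(t)},\qquad 1+t\phi(t)=aq(t).\tag{11}$$
For square-integrable $f$, define
$$\mathcal B_t(f)=\langle f^2/g_t\rangle-t,\qquad \Gamma_t(f)=2\frac{\langle fg_t\rangle^2}{\langle g_t^2\rangle}-\langle f^2\rangle-1 .$$

## A.2 General

**Lemma 1 (Optimal weights).** For $0\le\mu\le t$, the minimum of $\mathcal B_t+\mu\Gamma_t$ subject to $\langle f\rangle=1$ is $\Psi(t,\mu)$. The minimizer $f_{t,\mu}(\omega)$ is jointly continuous for $\omega>0$. Moreover:

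- (a) $\Psi(t,0)=q(t)$ and $f_{t,0}=g_t/G(t)$.
- (b) $\Psi$ is nondecreasing in $t$.
- (c) If $\hat\mu$ maximizes $\Psi(t,\cdot)$ on $[0,\mu_1]\subset[0,t]$, then $f=f_{t,\hat\mu}$ satisfies $\mathcal B_t(f)+\mu_1\Gamma_t(f)_+=\Psi(t,\hat\mu)$.

*Proof.* Write $g=g_t$. The objective is $\langle fQf\rangle-t-\mu$ for the positive definite operator
$$Qf=f/g_{t-\mu}+2\mu g\langle fg\rangle/\langle g^2\rangle .$$
The minimizer is $\Lambda Q^{-1}1$, where $\Lambda=1/\langle Q^{-1}1\rangle>0$, and the minimum is $\Lambda-t-\mu$. The Sherman–Morrison formula and the identity $\mu gg_{t-\mu}=g_{t-\mu}-g$ give (5), continuity and (a). This computation holds for any law of $\omega$ with compact support in $(0,\infty)$, taking $G(t)=\langle g_t\rangle$.

For (b), let $\ell=\langle fg\rangle/\langle g^2\rangle$, which is the mean of $f/g$ under weights $g^2$. The equation $Qf=\Lambda$ reads
$$f/g=\Lambda+\mu(\Lambda-2\ell)g_{t-\mu}.$$
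If $\Lambda\ge2\ell$, averaging gives $\ell\ge\Lambda$, which is impossible as $\Lambda>0$. So $\ell>\Lambda/2$, and $f/g$ is nondecreasing in $\omega$. Since $g$ is decreasing, Chebyshev's association inequality gives $\langle g^3(f/g-\ell)\rangle\le0$. By the envelope theorem,
$$\partial_t\Psi=\langle f^2\rangle-1-4\mu\ell\langle g^3(f/g-\ell)\rangle\ge0 .$$

For (c), use $\partial_\mu\Psi=\Gamma_t(f_{t,\mu})$. A positive derivative at $\hat\mu$ forces $\hat\mu=\mu_1$, and a negative one forces $\hat\mu=0$. ∎

**Lemma 2 (Random rotations).** Let $O$ be Haar orthogonal and $T_h=O\operatorname{diag}(h)O^\top$. Suppose $\bar h=\bar\kappa=0$, and let $u,e$ be unit vectors with $c=u^\top e$. Then
$$\mathbb E(u^\top T_he)^2=\frac{\overline{h^2}}p(1+c^2)\big(1+O(1/p)\big),\qquad \mathbb E[u^\top T_he\cdot e^\top T_\kappa e]=\frac{2c\,\overline{h\kappa}}{p+2},$$
and $\|u^\top T_he\|_{L^4}\le C\max_j|h_j|/\sqrt p$.

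*Proof.* Write $O^\top e=W/\|W\|$ with $W$ standard Gaussian. Independence of its length and direction gives the last two claims when $u=e$. Reflections fixing $e$ extend the second claim to all $u$, and polarization extends the third.

By invariance, $\mathbb E[T_hee^\top T_h]$ is a combination of $I$ and $ee^\top$. Its trace is $\overline{h^2}$ and its value along $e$ is $2\overline{h^2}/(p+2)$. This gives the first claim. ∎

## A.3 First Stage

**Lemma 3 (Learned misalignment).** Uniformly on $\Theta$, all moments of $\|\theta\|$ are bounded, and
$$\|\theta\|^2=\|b\|^2+p\delta/n_B+o_P(1),\qquad \sup_{\|u\|=1}\mathbb E\big(u^\top(\theta-b)\big)^2\to0 .$$

*Proof.* Let $X_B$ be the brain design and $S=X_B^\top X_B/n_B$. Unrestricted least squares gives $\hat Q=AH+\Delta$. Gaussian singular value bounds give $\|\,\|\Delta\|\,\|_{L^s}=O(\sqrt{d/n_B})$ for every $s$. The rank-$k$ fit is $\hat QP_{\hat V}$, where $\hat V$ is the top $k$-dimensional right singular space of $S^{1/2}\hat Q$.

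Work on the event that $I/2\preceq S\preceq2I$ and $\|\Delta\|$ is below a small constant. Wedin's theorem places $\hat V$ within angle $C\|\Delta\|$ of the row space of $H$. So for each $w\in\mathbb R^k$ there is $z\in\hat V$ with $Hz=w$ and $\|z-H^\dagger w\|\le C\|\Delta\|\|w\|$.

Since $Aw+\Delta z=\hat Qz\in\operatorname{col}\hat A$, we obtain $\|P_{\hat A}-P_A\|\le C\|\Delta\|$. Taking $w=A^\top\beta$ also gives
$$\theta=(I-P_{\hat A})(b-\Delta z)=b+\xi+O\big(\|\Delta\|m+\|\Delta\|^2\|w\|\big),$$
where $\xi=-(I-P_A)\Delta H^\dagger w$.

On $\Theta$ we have $\|w\|^2\le Cn_B/d$, and the excluded event has probability $O((d/n_B)^s)$ for every $s$. Hence $\theta-b-\xi\to0$ in every $L^s$. Given $X_B$, the vector $\xi$ is centered Gaussian with covariance $\delta(I-P_A)(X_B^\top X_B)^{-1}(I-P_A)$. This covariance has trace $p\delta/n_B+o_P(1)$ and norm $O(1/d)$ in every $L^s$. The claims follow. ∎

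## A.4 Second Stage

Throughout this section we condition on $\hat A$.

**Lemma 4 (Block structure; see [8, 9]).** The error matrix of (9) is block diagonal, with blocks
$$\frac{\sigma^2+\mathbb E\|\tilde\theta-\theta\|^2}{n-k-1}\,I_k\qquad\text{and}\qquad\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top .$$

*Proof.* The first error is $(X_1^\top X_1)^{-1}X_1^\top(\eta_y+X_2(\theta-\tilde\theta))$. Given $X_1$, the projections of $(X_2,\eta_y)$ onto $\operatorname{col}X_1$ are independent of $(\tilde X,\tilde y)$. So given $(X_1,\tilde X,\tilde y)$, this error has mean zero and covariance $(\sigma^2+\|\tilde\theta-\theta\|^2)(X_1^\top X_1)^{-1}$. Finally, $(\tilde X,\tilde y)$ is independent of $X_1$, and $\mathbb E(X_1^\top X_1)^{-1}=I/(n-k-1)$. ∎

In the next two lemmas we also condition on a regular spectrum. The eigenbasis is then Haar and independent of $Z$. Let $u$ be a fixed unit vector, expressed in this basis, whose cosine with $\theta$ is $c$. Write $g=g_t$. Least squares has error $\mathbb E(u^\top(Y-\vartheta))^2=\bar\omega$.

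**Lemma 5 (Fixed weights).** Let $f,\kappa$ be fixed and bounded, with $\bar f=1$ and $\bar\kappa=0$. Then (10) satisfies
$$\mathbb E\big(u^\top(\hat\vartheta-\vartheta)\big)^2=\overline{f^2/g}-t+c^2t\Big\{2\overline{(f-\kappa/g)^2}-\overline{f^2}-1\Big\}+O\big((1+t)^3p^{-1/2}\big).$$

*Proof.* Put $h=f-1$ and
$$E_1=u^\top(h\vartheta+f\omega^{1/2}Z),\qquad E_2=p^{-1/2}\sum_j\kappa_j\big(\vartheta_j^2+2\vartheta_j\omega_j^{1/2}Z_j+\omega_j(Z_j^2-1)\big).$$
The error equals $E_1-p^{-1/2}E_2\,u^\top Y$. We have $u^\top Y=c\sqrt{pt}+O_{L^4}(1)$ and $\|E_2\|_{L^4}\le C(1+t)$. So the error is $E_1-c\sqrt tE_2$, up to $O((1+t)p^{-1/2})$ in $L^2$.

By Lemma 2, up to $O((1+t)^2/p)$,
$$\mathbb EE_1^2=\overline{f^2\omega}+(1+c^2)t\,\overline{h^2},\qquad \mathbb EE_2^2=2\overline{\kappa^2/g^2},\qquad \mathbb EE_1E_2=2c\sqrt t\;\overline{f\kappa/g}.$$
Expanding the square proves the lemma. ∎

**Lemma 6 (Self-tuning).** Put $\tau=1/(1+t)$, $h=g/\bar g-1$, $D=\overline{h^2/g}$ and $\varrho=1-p^{-1/4}$. Uniformly over all $t\ge0$, HS satisfies
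$$\mathbb E\big(u^\top(\hat\vartheta-\vartheta)\big)^2=\bar\omega-2\varrho D+\varrho^2\big(D+c^2t\,\overline{h^2}\big)+O(\tau p^{-1/2}),\tag{12}$$
$$p^{-1}\mathbb E\|\tilde\vartheta-\vartheta\|^2=\bar\omega-\overline{\omega^2g}+O(\tau p^{-1/2}).\tag{13}$$
For $p$ above a threshold depending only on $a$, both quantities are less than $\bar\omega$.

*Proof.* Let $\hat\tau=1/(1+\hat t)$ and $\zeta=\|Y\|^2/p-\bar\omega-t$. Then $|\hat t-t|\le|\zeta|$ and $\|\zeta\|_{L^s}\le C_s(p\tau)^{-1/2}$. Separating the cases $|\zeta|\le1/(2\tau)$ and $|\zeta|>1/(2\tau)$ gives
$$|\hat\tau/\tau-1|=|\hat t-t|\hat\tau\le2\tau|\zeta|+2\tau\zeta^2 .$$
Together with direct differentiation, this yields
$$\|\hat\tau-\tau\|_{L^s}\le C_s\tau p^{-1/2},\qquad \|\nabla_Y\hat\tau\|\le C\hat\tau^{3/2}p^{-1/2}.\tag{14}$$

Since $g=\tau/(1+\tau(\omega-1))$, the vector $h$ is a smooth function of $\tau\in[0,1]$ that vanishes at $0$. Its first two derivatives have bounded entries and mean zero. By Lemma 2,
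$$\sup_{s\in[0,1]}|u^\top(h'(s)Y)|\le|u^\top(h'(0)Y)|+\int_0^1|u^\top(h''(s)Y)|\,ds=O_{L^4}(\tau^{-1/2}).\tag{15}$$

Let $F=u^\top(h(\hat\tau)Y)$. By (14) and (15), $F$ differs from $u^\top(hY)$ by $O(\tau^{1/2}p^{-1/2})$ in $L^2$. The latter has $L^2$ norm $O(\tau^{1/2})$. Lemma 2 therefore gives
$$\mathbb EF^2=D+c^2t\,\overline{h^2}+O(\tau p^{-1/2}).$$
Gaussian integration by parts gives
$$\mathbb E[F\,u^\top(Y-\vartheta)]=\mathbb E\big[u^\top(h(\hat\tau)\omega u)\big]+\mathbb E\big[u^\top(h'(\hat\tau)Y)\,(\omega u)^\top\nabla\hat\tau\big].$$
By (14) and (15), this equals $\overline{h\omega}+O(\tau p^{-1/2})$. Since $h/g=1/\bar g-t-\omega$ and $\bar h=0$, we have $\overline{h\omega}=-D$. This proves (12).

Next write $\tilde\vartheta=Y-K(\hat\tau)Y$, where $K(\tau)=\omega g$ is smooth and vanishes at $0$. By (14) and the same integration by parts, both
$$p^{-1}\mathbb E\|K(\hat\tau)Y\|^2\qquad\text{and}\qquad p^{-1}\mathbb E\,(Y-\vartheta)^\top(K(\hat\tau)Y)$$
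equal $\overline{\omega^2g}+O(\tau p^{-1/2})$. This proves (13).

Finally, $t\,\overline{h^2}\le D$, so (12) is at most $\bar\omega-2\varrho p^{-1/4}D+O(\tau p^{-1/2})$. Regularity bounds the empirical variance of $\omega$ from below, so
$$D=\overline{(1/\bar g-t-\omega)^2g}\ge\tau/C .$$
Also $\overline{\omega^2g}\ge\tau/C$. In both formulas the gain exceeds the remainder for large $p$, uniformly in $t$. ∎

## A.5 Lower Bound

**Lemma 7 (All estimators).** Suppose a sequence of estimators has $\sup_\Theta\operatorname{Tr}M=O(1)$ and $\sup_\Theta\|M\|\to0$. Then
$$\sup_\Theta\operatorname{Tr}M\ge\frac{d\sigma^2}{p}q(t_*)-o(1),\qquad R_d:=\frac p{\sigma^2}\sup_\Theta\|M\|\ge R-o(1).$$

*Proof.* **Step 1: a prior.** Fix $\epsilon\in(0,1/2)$ and put
$$L^2=(1-\epsilon)\nu n_B/p,\qquad s=(1-2\epsilon)\nu/\sigma^2,\qquad \mu_0=(1-2\epsilon)\mu_*,\qquad t_0=s+\mu_0 .$$
Note that $L\to\infty$. Draw $\mu=\mu_0+p^{-1/4}\zeta$, where $\zeta$ has density $\cos^2(\pi\zeta/2)$ on $[-1,1]$, and set $t=s+\mu$. Given $\mu$, draw independently
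$$b_0\sim N(0,\sigma^2\mu I_p/p),\qquad z\sim N(0,LI_p/p),\qquad w\sim N(0,LI_{k-1}/p).$$

Split the input coordinates into blocks of sizes $1,k-1,p$. Let $\alpha=(1,0,z/L)$, $\Sigma_\ell=0$, $\sigma_r=1$, and
$$A=\Big[\frac{\alpha}{\|\alpha\|},e_2,\dots,e_k\Big],\qquad H=\big[\operatorname{diag}(\|\alpha\|,1,\dots,1),\,0\big],\qquad\beta=(L,\ w,\ z+b_0).$$
Then $\|b\|\le\|b_0\|$ and $\delta\le\|\beta\|^2$. With probability $1-e^{-\Omega(d)}$ we have $\|b_0\|\le m$ and $\|z\|,\|w\|=O(\sqrt L)$. On this event the instance lies in $\Theta$ for large $d$.

**Step 2: a sequence model.** We may condition on any event of probability $1-o(1)$ that depends only on the designs. This increases $M$ by at most a factor $1+o(1)$.

Only the first recording channel depends on $z$. On such a design event, the posterior of $z$ given the recordings is Gaussian with precision at most $pI/(\sigma^2s)$. Give the estimator further Gaussian observations of $z$ that raise the precision to exactly this value, and let $\hat z$ be the posterior mean. Given $\mu$,
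$$\theta_0=z-\hat z+b_0\sim N(0,\sigma^2tI/p),$$
independently of all these observations.

Write the task design in the three blocks as $[W_1,W_2,W_3]$. Then
$$y-LW_1-W_3\hat z=W_3\theta_0+(W_2w+\eta_y).$$
Treat the last bracket as Gaussian noise. The generalized least squares estimate of $\theta_0$ has covariance $\sigma^2N^{-1}/p$, where
$$N=p^{-1}W_3^\top\Big(I+\frac{L}{p\sigma^2}W_2W_2^\top\Big)^{-1}W_3 .$$
Since $L\to\infty$, the matrix $N$ differs from $W_3^\top(I-P_{W_2})W_3/p$ by $o_P(1)$ in norm. We may therefore assume that the eigenvalues $\omega_j$ of $N^{-1}$ are regular and have the limiting law of A.1.

Rescale by $\sqrt p/\sigma$ and pass to the eigenbasis. Then $\theta_0$, $b_0$ and the estimate become
$$\vartheta\sim N(0,tI),\qquad B\sim N(0,\mu I),\qquad Y=\vartheta+\omega^{1/2}Z .$$
Given the designs, all remaining data are independent of $(\mu,B,\vartheta,Y)$. Let $\hat\vartheta$ be the third block of $\hat\beta$ minus $\hat z$, in the same units, and put $e=\hat\vartheta-\vartheta$.

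Replace $\hat\vartheta$ by $Y$ whenever $\|\hat\vartheta-Y\|>p$. On $\Theta$ this has probability $O(1/p)$. The variables $\|Y-\vartheta\|^2/p$ and $(B^\top(Y-\vartheta))^2/p$ have bounded second moments, so the replacement adds $o(1)$ to the corresponding losses. After it, instances outside $\Theta$ contribute $o(1)$, because they are exponentially rare. Under the full prior, therefore, $\mathbb E\|e\|^2=O(p)$ and
$$\frac{\mathbb E\|e\|^2}p\le(1+o(1))R_d+o(1),\qquad \mathbb E\frac{(B^\top e)^2}{p\mu}\le(1+o(1))R_d+o(1).\tag{16}$$

Given $\mu$, the vector $B-(\mu/t)\vartheta$ is $N(0,\mu sI/t)$ and independent of $\vartheta$ and the data. Hence
$$\mathbb E\frac{(B^\top e)^2}{p\mu}=\mathbb E\left[\frac st\,\frac{\|e\|^2}p+\frac\mu t\,\frac{(\vartheta^\top e)^2}{pt}\right].\tag{17}$$

**Step 3: the weights of the estimator.** In Steps 3 and 4, angle brackets, including those in $\mathcal B$ and $\Gamma$, average over $j$ and the designs. Put $g=g_{t_0}$ and
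$$f_j=g_j\,\mathbb E[Y_j\hat\vartheta_j\mid\text{designs}].$$
Since $\mathbb E[Y_j^2\mid\text{designs}]=1/g_j$, Cauchy–Schwarz gives, for any $c_j$ determined by the designs,
$$\mathbb E[(\hat\vartheta_j-c_jY_j)^2\mid\text{designs}]\ge(f_j-c_j)^2/g_j .\tag{18}$$
In particular $\langle f^2\rangle=O(1)$.

Given the data and $t$, the vector $\vartheta$ is Gaussian with mean $\vartheta_t=tg_tY$ and covariance $C_t=\operatorname{diag}(t\omega g_t)$. Therefore
$$\mathbb E[\|e\|^2\mid\text{data},t]=\|\hat\vartheta-\vartheta_t\|^2+\operatorname{Tr}C_t,$$
$$\mathbb E[(\vartheta^\top e)^2\mid\text{data},t]=(\hat\vartheta-2\vartheta_t)^\top C_t(\hat\vartheta-2\vartheta_t)+2\operatorname{Tr}C_t^2+U(t)^2,\tag{19}$$
where $U(t)=\vartheta_t^\top\hat\vartheta-\|\vartheta_t\|^2-\operatorname{Tr}C_t$. In each term other than $U^2$, replacing $t$ by $t_0$ changes the expectation by $o(p)$.

Since $R_d=o(p)$, (16) and (17) imply $\mathbb E\vartheta^\top e=o(p)$. As $\mathbb E\vartheta^\top e=pt_0(\langle f\rangle-1)+o(p)$, we get $\langle f\rangle=1+o(1)$. Then (18) gives
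$$\mathbb E\|e\|^2/p\ge\mathcal B_{t_0}(f)-o(1).\tag{20}$$

**Step 4: the unknown scale.** As in the van Trees inequality [14], integration by parts in $t$ gives $\mathbb EU'=-\mathbb E[U\mathcal S]$. Here $\mathcal S$ is the $t$-derivative of the log joint density of $(t,Y)$. The prior has Fisher information $O(\sqrt p)$, so $\mathbb E\mathcal S^2=p\langle g^2\rangle/2+o(p)$.

Using $\partial_t(tg_t)=\omega g_t^2$ and $\omega g=1-t_0g$,
$$\mathbb EU'/p=\langle\omega gf-2t_0\omega g^2-\omega^2g^2\rangle+o(1)=-t_0\big(\langle fg\rangle-t_0\langle g^2\rangle\big)+o(1).$$
Insert (18) and $\mathbb EU^2\ge(\mathbb EU')^2/\mathbb E\mathcal S^2$ into (19):
$$\frac{\mathbb E(\vartheta^\top e)^2}{pt_0}\ge\langle\omega(f-2t_0g)^2\rangle+2t_0\langle\omega^2g^2\rangle+\frac{2t_0\big(\langle fg\rangle-t_0\langle g^2\rangle\big)^2}{\langle g^2\rangle}-o(1).$$
Expanding with $\omega g=1-t_0g$, the right side equals $\mathcal B_{t_0}(f)+t_0\Gamma_{t_0}(f)-o(1)$.

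By (16), (17) and (20), $R_d+o(1)$ is at least both $\mathcal B_{t_0}(f)$ and $\mathcal B_{t_0}(f)+\mu_0\Gamma_{t_0}(f)$. It is therefore at least every convex combination of them. Normalize $f$ to have mean one and apply the minimization formula of Lemma 1, whose spectral averages converge. This gives
$$\liminf R_d\ge\Psi(t_0,\mu')\qquad\text{for all }\mu'\in[0,\mu_0].$$
Letting $\epsilon\to0$ proves the second claim.

**Step 5: the trace.** By (20) and Lemma 1(a), the third block contributes at least $\sigma^2q(t_0)-o(1)$ to the prior average of $\mathbf 1_\Theta\operatorname{Tr}M$.

Given the data and $t$, the vector $w$ is Gaussian with a covariance $C_w$ of norm $O_P(1/d)$. Replacing its prior precision $p/L$ by zero changes $\operatorname{Tr}C_w$ by $O_P(1/L)$. After this replacement,
$$C_w=\sigma^2(W_2^\top W_2)^{-1}+W_2^\dagger W_3C_\theta W_3^\top W_2^{\dagger\top}.$$
Here $C_\theta$ is the posterior covariance of $\theta_0$. Its trace tends to $\sigma^2t_0\phi(t_0)$, and given $W_2$ it is independent of $P_{W_2}W_3$. Taking the Gaussian mean and variance over that projection and using (11),
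$$\operatorname{Tr}C_w=\frac{k\sigma^2(1+t_0\phi(t_0))}{n-k}+o_P(1)=\frac{k\sigma^2q(t_0)}p+o_P(1).$$
By Anderson's inequality, the squared error of any estimate of $w$ conditionally dominates $\|N(0,C_w)\|^2=\operatorname{Tr}C_w+o_P(1)$ in distribution. This bound in probability survives restriction to $\Theta$. Adding the two blocks and letting $\epsilon\to0$ proves the first claim. ∎

## A.6 Values

**Theorem 1 (Harmless value).**

- (i) HS is harmless for all large $d$.
- (ii) Along instances in $\Theta$ with $(\|b\|^2+p\delta/n_B)/\sigma^2\to t$, HS has $v_\Sigma=p\phi(t)+o(d)$ whenever $b^\top\Sigma b/\operatorname{Tr}\Sigma\to0$. This includes $\Sigma=I$ and $\Sigma=P_A$.
- (iii) Every estimator with $\sup_\Theta\|M\|\to0$ has $\inf_\Theta v_I\le p\phi(t_*)+o(d)$.

Consequently (3) holds.

*Proof.* By Lemma 6, both blocks in Lemma 4 are at most those of least squares, for every $\hat A$ and $\beta$. This proves (i).

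For (ii), note that $\bar\omega-D=1/\bar g-t$ and $\bar\omega-\overline{\omega^2g}=t\,\overline{\omega g}$. Lemmas 3, 4 and 6, together with (11), give in operator norm
$$pM=\sigma^2q(t)I+\big(\langle f_{t,0}^2\rangle-1\big)bb^\top+o(1).$$
Averaging over $\hat A$ is justified by the conditional bound in (i). Substituting in (1) gives the value $p/q(t)-(n-d)+o(d)=p\phi(t)+o(d)$.

Claim (iii) follows from Lemma 7 and (1). It is immediate along subsequences where $\sup_\Theta\operatorname{Tr}M$ diverges.

Harmless estimators satisfy the hypothesis of (iii). Since $\phi$ is decreasing, (ii) applied along subsequences gives the matching lower bound on $v_H$. ∎

**Theorem 2 (Comparison with BEFS).** Consider instances in $\Theta$ with $\|b\|\to m$ and $p\delta/n_B\to\nu$. Let BEFS minimize $n^{-1}\|y-X\beta'\|^2+\lambda\|(I-P_{\hat A})\beta'\|^2$ over $\beta'$, with the schedule $\lambda=\sigma^2p/(n\gamma)$ of [1]. Then (4) holds, and $v_{bb^\top}=-(n-d)+O(1)$.

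*Proof.* BEFS is (9) with $\tilde\vartheta=\hat\vartheta=t_*g_{t_*}Y$. Evaluate $\phi$ and $q$ at $t_*$. Averaging over the eigenbasis and using Lemma 3 gives $\mathbb E\|\hat\theta-\theta\|^2\to\sigma^2t_*\phi$. By Lemma 4 and (11),
$$\sigma^2+\operatorname{Tr}M=\frac{n\sigma^2q}{p}+o(1)=\frac{n\sigma^2}{n-d+p\phi}+o(1).$$
Substituting $\operatorname{Tr}M=\sigma^2d/(n+v^{\rm BEFS}-d-1)$ gives (4).

Given $\hat A$, the bias is $-\mathbb E[\overline{\omega g_{t_*}}]\,\theta$. By Lemma 3 the unconditional bias is $-\phi b+o(1)$. So the error along $b/\|b\|$ is at least $\phi^2m^2-o(1)$, and (1) gives the last claim. ∎

**Theorem 3 (Guaranteed value).** We have
$$\frac p{\sigma^2}\inf_{\hat\beta}\sup_\Theta\|M\|\to R,$$
and CS attains this limit. Equations (6), (7) and (8) hold.

*Proof.* For the lower bound we may assume $R_d=O(1)$. Lemma 7 then applies.

For the upper bound, take any sequence of instances in $\Theta$ and unit vectors $u\in\mathbb R^d$. By Lemma 3 and the law of large numbers,
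$$\hat t-\|\theta\|^2/\sigma^2=o_P(1),\qquad (u^\top\theta)^2/\sigma^2\le\min(\hat t,\mu_*)+o_P(1).$$
Condition on $\hat A$ and the held-out rows, and apply Lemma 5. By construction, $\bar\kappa=0$ and $f-\kappa/\hat g$ is the projection of $f$ onto $\hat g$. So the braces in Lemma 5 equal $\Gamma_{\hat t}(f_{\hat t,\hat\mu})+o_P(1)$.

In units of $\sigma^2/p$, the first block of Lemma 4 is $q(\hat t)+o_P(1)$, and $q(\hat t)\le\mathcal B_{\hat t}(f_{\hat t,\hat\mu})$. The moment bounds of Lemma 3 allow us to take expectations:
$$\frac p{\sigma^2}u^\top Mu\le\mathbb E\Big[\mathcal B_{\hat t}(f_{\hat t,\hat\mu})+\min(\hat t,\mu_*)\,\Gamma_{\hat t}(f_{\hat t,\hat\mu})_+\Big]+o(1).$$
By Lemma 1(c), the integrand is $\Psi(\hat t,\hat\mu)$. By Lemma 1(b), this is at most $R$. The limit follows, and (1) gives (6).

For (7), put $h_0=f_{t_*,0}-1$ and $V=\langle h_0^2\rangle>0$. Then $\partial_\mu\Psi(t_*,0)=V$, so $R>q(t_*)$. This is the strict inequality.

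Cauchy–Schwarz gives $\Gamma_t(f)\le\langle f^2\rangle-1$, so $\Psi(t,\mu)\le q(t+\mu)$. Hence $v_G\ge p\phi(t_*+\mu_*)-o(d)$. Since $t\phi(t)=\langle t\omega g_t\rangle$ is increasing, the lower bound in (7) follows.

For (8), write $f=1+h$ with $\langle h\rangle=0$. Direct expansion gives
$$\mathcal B_{t_*}(f)=q(t_*)+\langle(h-h_0)^2(t_*+\omega)\rangle,$$
$$\Gamma_{t_*}(f)=\langle h^2\rangle-2\langle(h-h_0)^2\rangle+\frac{2\langle(h-h_0)h_0\rangle^2}{1+V}.$$
As $a\to\infty$, we have $\omega\to0$ uniformly and $V\to0$. For $\mu=\chi't_*$ with $0\le\chi'\le m^2/\gamma<1$, it follows that, uniformly in $\chi'$,
$$\frac{\Psi(t_*,\mu)-q(t_*)}{t_*}=\min_h\Big\{(1-2\chi'+o(1))\langle(h-h_0)^2\rangle+\chi'\langle h^2\rangle\Big\}=V\Big(\frac{\chi'(1-2\chi')}{1-\chi'}+o(1)\Big).$$
The last fraction increases up to $\chi'=1-1/\sqrt2$ and then decreases.

Taking $h=0$ in the formula for $\mathcal B_{t_*}$ gives $\langle\omega\rangle-q(t_*)=t_*V(1+o(1))$. Also $q(t_*)\le R\le\langle\omega\rangle$, and $q(t_*)/\langle\omega\rangle\to1$ by (11). Therefore
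$$\lim_{d\to\infty}\frac{v_G}{v_H}=\frac{q(t_*)}R\cdot\frac{\langle\omega\rangle-R}{\langle\omega\rangle-q(t_*)}\ \longrightarrow\ 1-\frac{\chi(1-2\chi)}{1-\chi}.\qquad∎$$
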